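# Uniform Consistency of Gene Expression Moments from a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Van der Laan and Bryan (2001) showed that, for $n$ i.i.d. profiles of $p$ uniformly bounded expression levels, the sample mean and covariance are consistent uniformly over their entries when $n/\log p\to\infty$. Consistency of continuous gene selection rules follows. Their proof rests on Bernstein's inequality, and the usual shorter proof on Hoeffding's. We give a self-contained proof that uses neither, and that needs no moment generating function, derivative or Taylor estimate. Its core is one line of algebra, combining $(1+x)(1-x)=1-x^2$ with the inequality of arithmetic and geometric means. The original theorem ends with an example, a rule that thresholds means and correlations. We prove its consistency under the original boundary condition when the genes passing the mean threshold have variances bounded away from zero. A counterexample shows that the boundary condition alone is not sufficient.

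*Some key words:* Arithmetic and geometric means, gene expression, sample covariance, uniform consistency.

## 1. INTRODUCTION

### 1.1. *High-dimensional context*

A microarray study measures many more genes than it has subjects. When genes are selected by their sample means and covariances, a single badly estimated entry can change the selection, so all entries must be accurate at once. The main theorem of van der Laan and Bryan (2001, Theorem 3.1) guarantees this for bounded data whenever $\log p=o(n)$. Kosorok and Ma (2007) and Kuelbs and Vidyashankar (2010) extended the result for means to unbounded data under tail conditions.

The original proof is brief because Bernstein's inequality does the work. The simplest standard proof we know uses the inequality of Hoeffding (1963) instead. Written out in full, it passes to an exponential moment, bounds that moment by an analytic lemma, chooses the exponential parameter and sums over the entries. Tail bounds have also been obtained through stable selection (Steinke and Ullman, 2017), size-bias recursions (Arratia and Baxendale, 2015), and stopping times with counting (Kuszmaul, 2025). Mulzer (2018) surveys several approaches.

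The closest antecedent of our argument is the betting proof of the bounded strong law by Shafer and Vovk (2001, chap. 3); see also Vovk, Takemura and Shafer (2005). We borrow from it the two products $\prod_k(1\pm tz_k)$ and the use of their sum. That proof estimates each product separately through $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Our contribution is to remove this estimate by multiplying the two products together. We do not know an earlier source for this step, although something so elementary may have been noticed before.

### 1.2. *Overview of the argument*

For independent centered observations in $[-1,1]$, each of the two products has expectation one. Their product cannot be very small, by the difference of squares. If the sample average is far from zero, one of them is very small, by the inequality of arithmetic and geometric means. The other must then be exponentially large in $n$. Among subexponentially many positive variables of expectation one, it is unlikely that any is so large.

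### 1.3. *Organization of the paper*

Section 2 fixes notation and proves the algebraic inequality. Section 3 states and proves the consistency theorem. Section 4 shows why the correlation example in the original statement needs a further condition. Section 5 compares the proof with the alternatives.

## 2. THE ESTIMATED SUBSET AND A PRODUCT INEQUALITY

### 2.1. *Data and subset rules*

For each $n$, let $\mathbf Y_1,\dots,\mathbf Y_n$ be i.i.d. copies of a random vector $\mathbf Y\in[-M,M]^p$ with mean $\boldsymbol\mu$, covariance $\boldsymbol\Sigma$ and correlations $\rho_{ij}$. The dimension $p=p(n)$ and the law of $\mathbf Y$ may depend on $n$, while $0<M<\infty$ is fixed. Dependence between genes is unrestricted. Write $Y_{kj}$ for component $j$ of $\mathbf Y_k$, and put

$$
\hat\mu_j=\frac1n\sum_{k=1}^nY_{kj},\qquad
\hat\Sigma_{ij}=\frac1n\sum_{k=1}^nY_{ki}Y_{kj}-\hat\mu_i\hat\mu_j,
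$$

$$
\Delta_n=\max\Big\{\max_j|\hat\mu_j-\mu_j|,\ \max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\Big\}.
$$

Using the divisor $n-1$ for the covariance changes each entry by at most $M^2/(n-1)$ and does not affect Theorem 3.1. We place the samples for all $n$ on one probability space, with any joint law.

A subset rule is a measurable map $\mathbf S$ from a mean and a covariance to a vector of labels in $\{0,\dots,K\}^p$, where label $0$ excludes a gene. The target is $\mathcal S=\mathbf S(\boldsymbol\mu,\boldsymbol\Sigma)$ and its estimate is $\hat{\mathbf S}_n=\mathbf S(\hat{\boldsymbol\mu},\hat{\boldsymbol\Sigma})$. Following van der Laan and Bryan, we call the rule *continuous* if every sequence $(\mathbf m_n,\mathbf V_n)$ of means and covariances of dimension $p(n)$ satisfies

$$
\|(\mathbf m_n,\mathbf V_n)-(\boldsymbol\mu,\boldsymbol\Sigma)\|_{\max}\to0
\quad\Longrightarrow\quad
\|\mathbf S(\mathbf m_n,\mathbf V_n)-\mathcal S\|_{\max}\to0. \tag{1}
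$$

Their example, for fixed $C_\mu>0$ and $0<C_\rho<1$, selects

$$
\{j:\ \mu_j>C_\mu,\ \text{and } \mu_i>C_\mu,\ \rho_{ij}>C_\rho \text{ for some } i\ne j\}. \tag{2}
$$

An undefined correlation is counted as failing the threshold. Their boundary condition is that, for some $\eta>0$ not depending on $n$,

$$
|\mu_j-C_\mu|\ge\eta,\qquad |\rho_{ij}-C_\rho|\ge\eta \tag{$*$}
$$

for all means and all defined correlations.

### 2.2. *The product inequality*

We use the inequality of arithmetic and geometric means (AM–GM): $n$ positive numbers with average $m$ have product at most $m^n$. Its classical proof is itself algebraic. If the numbers are not all equal, replace two of them, $a<m<b$, by $m$ and $a+b-m$. This preserves their sum and raises their product by $(m-a)(b-m)$. After at most $n$ replacements every number equals $m$.

**LEMMA 2.1.** *Let $z_1,\dots,z_n\in[-1,1]$ have average $\bar z$, let $0<t<1$, and set*

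$$
r=1-t^2,\qquad L^\pm=\prod_{k=1}^n(1\pm tz_k).
$$

*If $|\bar z|\ge2t$, then $r^n(L^++L^-)\ge1$.*

Changing all signs exchanges $L^+$ and $L^-$, so suppose that $\bar z\ge2t$. All factors are positive, and $0<1-t\bar z\le1-2t^2\le r^2$. Applying AM–GM to $L^-$ gives

$$
r^n\ \le\ \prod_{k=1}^n(1-t^2z_k^2)\ =\ L^+L^-\ \le\ L^+(1-t\bar z)^n\ \le\ L^+r^{2n}. \tag{3}
$$

Hence $r^nL^+\ge1$. $\square$

## 3. ASYMPTOTIC THEORY

Parts (a) and (b) below contain the general assertions of van der Laan and Bryan's Theorem 3.1, under the same hypotheses. Part (c) is their example, with an added variance condition that Section 4 shows cannot simply be dropped.

**THEOREM 3.1 (CONSISTENCY).** *In the setting of Section 2.1, suppose that $\log p(n)/n\to0$.*

*(a) $\Delta_n\to0$ almost surely, and hence in probability.*

*(b) If the subset rule satisfies (1), then $P(\hat{\mathbf S}_n=\mathcal S)\to1$. In particular, $P(\|\hat{\mathbf S}_n-\mathcal S\|_{\max}>\epsilon)\to0$ for every $\epsilon>0$.*

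*(c) Suppose that $(*)$ holds and that, for some $v>0$ not depending on $n$, $\Sigma_{jj}\ge v$ whenever $\mu_j>C_\mu$. Then rule (2) satisfies (1), so $P(\hat{\mathbf S}_n=\mathcal S)\to1$.*

To prove (a), rescale so that $M=1$, and adjoin a constant gene $Y_{k0}=1$. Fix $0<t<1$ and put $r=1-t^2$. For each of the $p(p+3)/2$ pairs $0\le i\le j\le p$ with $j\ge1$, the variables

$$
Z_k^{ij}=\tfrac12\{Y_{ki}Y_{kj}-E(Y_{ki}Y_{kj})\},\qquad k=1,\dots,n,
$$

are independent, have mean zero and lie in $[-1,1]$. The products $L_{ij}^\pm=\prod_k(1\pm tZ_k^{ij})$ therefore have expectation one, and the positive variable

$$
T=r^n\sum_{(i,j)}(L_{ij}^++L_{ij}^-)
$$

has expectation $p(p+3)r^n$.

If $T<1$, Lemma 2.1 gives $|\bar Z^{ij}|<2t$ for every pair. For $1\le i\le j\le p$,

$$
\hat\mu_j-\mu_j=2\bar Z^{0j},\qquad
\hat\Sigma_{ij}-\Sigma_{ij}=2\big(\bar Z^{ij}-\hat\mu_i\bar Z^{0j}-\mu_j\bar Z^{0i}\big).
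$$

Since $|\hat\mu_i|,|\mu_j|\le1$, it follows that $T<1$ implies $\Delta_n<12t$. Thus

$$
P(\Delta_n\ge12t)\ \le\ P(T\ge1)\ \le\ ET\ =\ p(p+3)(1-t^2)^n. \tag{4}
$$

The hypothesis says that $p^{1/n}\to1$. The $n$th root of the last expression therefore tends to $1-t^2<1$, and these probabilities are summable. The Borel–Cantelli lemma, applied with $t=1/2,1/3,\dots$, proves (a).

For (b), apply (1) at each outcome where $\Delta_n\to0$. This gives $\|\hat{\mathbf S}_n-\mathcal S\|_{\max}\to0$ almost surely, and so in probability. Labels are integers, so a distance below one means equality.

For (c), take a sequence $(\mathbf m_n,\mathbf V_n)$ satisfying the left side of (1). Once its error is below $\eta$, condition $(*)$ ensures that the same genes pass the mean threshold under $\mathbf m_n$ and $\boldsymbol\mu$. The map $(a,b,c)\mapsto c/\sqrt{ab}$ is uniformly continuous on $[v/2,\infty)^2\times[-2M^2,2M^2]$. Hence, for large $n$, all correlations among those genes computed from $\mathbf V_n$ differ from their true values by less than $\eta$. By $(*)$, the same pairs pass the correlation threshold, so $\mathbf S(\mathbf m_n,\mathbf V_n)=\mathcal S$. $\square$

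The proof also gives a sufficient sample size of the usual order $\epsilon^{-2}\log p$. With $M=1$ and $\epsilon,\delta\in(0,1)$, taking $t=\epsilon/12$ in (4) shows that $P(\Delta_n\ge\epsilon)<\delta$ whenever

$$
n>\frac{\log\{p(p+3)/\delta\}}{-\log(1-\epsilon^2/144)}.
$$

This bound ignores the variances. It does not replace the variance-dependent sample size formula of van der Laan and Bryan, which is a separate result (their Theorem 3.2) and is not needed for consistency.

## 4. AN EXAMPLE WITH VANISHING VARIANCES

If the example in the original theorem is read as retaining the continuity hypothesis (1), it is covered by part (b). If it is read as saying that $(*)$ alone suffices for rule (2), it is false, even for one fixed infinite sequence of genes with positive variances.

Let $R,B_1,B_2,\dots$ be independent, with $R$ uniform on $[-1,1]$ and $B_j$ Bernoulli with mean $q_j=2^{-j}$. Define

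$$
Y_j=1+B_j+q_jR,
$$

and observe the first $p(n)=n$ genes. Then $|Y_j|\le5/2$ and $\mu_j=1+q_j$. Moreover,

$$
\Sigma_{jj}=q_j\big(1-\tfrac23q_j\big)\ge\tfrac23q_j,\qquad
\Sigma_{ij}=\tfrac13q_iq_j\quad(i\ne j),
$$

so $0<\rho_{ij}\le\frac12\sqrt{q_iq_j}\le\frac14$ for $i\ne j$. With $C_\mu=C_\rho=1/2$, condition $(*)$ holds with $\eta=1/4$, and the target subset is empty.

Now let $n\ge3$. With probability at least $1-n(q_{n-1}+q_n)=1-3n2^{-n}$, both $B_{n-1}$ and $B_n$ vanish in all $n$ observations. On that event, the data for genes $n-1$ and $n$ are increasing affine functions of the same $n$ values of $R$, which are almost surely distinct. Their sample correlation is one and their sample means are at least $3/4$, so both genes are selected. Thus $P(\hat{\mathbf S}_n=\mathcal S)\to0$, although $n/\log p(n)\to\infty$.

## 5. DISCUSSION

Reducing covariances to second moments and summing over the entries are standard steps, both present in the original paper. Almost sure convergence also follows from the earlier exponential bounds. The proofs differ in how they obtain exponential decay, as Table 1 records.

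Table 1. *What each route requires to obtain exponential decay.*

| Route | Ingredients |
|---|---|
| Bernstein, as in van der Laan and Bryan (2001) | Exponential moment, bound on its power series, choice of parameter |
| Hoeffding (1963) and its shortened forms | Exponential moment, Hoeffding's lemma or the Taylor bound $e^x\le1+x+x^2$ on $[-1,1]$, choice of parameter |
| Shafer and Vovk (2001) | Mean-one products, logarithms, second-order bound on $\log(1+x)$ |
| Arratia and Baxendale (2015) | Size-bias coupling, tail recursion, iteration, estimate of the resulting product |
| Kuszmaul (2025) | Maximal Chebyshev inequality, stopping times, blocks, counting of witness sequences |
| This paper | Mean-one products, difference of squares, AM–GM |

The shortest of the earlier routes each rely on an analytic estimate for the exponential or the logarithm, which needs its own proof. Those that avoid such an estimate introduce further probabilistic constructions. Here line (3) does that work, treats both tails together, and leaves only an expectation that is computed exactly.

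The cost is a constant. For independent centered variables in $[-1,1]$ and $0<\epsilon\le1$, Lemma 2.1 gives $P(|\bar Z|\ge\epsilon)\le2(1-\epsilon^2/4)^n$, whereas Hoeffding's inequality gives $2e^{-n\epsilon^2/2}$. This has no effect on the hypotheses or conclusions of Theorem 3.1.
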